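# Relaxation parameters that give accelerated successive orthogonal projections the numerical-range rate of Krylov methods, up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Martínez's accelerated nonlinear Kaczmarz method, each sweep through $m$ blocks of equations is followed by a line search, relaxed by a parameter $\xi$. We give a rule for choosing $\xi\in[0,1]$ that needs no symmetry, no spectral information and no additional stored vector. Suppose that the numerical range of the linearized sweep guarantees the convergence factor $e^{-g}$ for Krylov methods with unlimited memory. Then, near a root with nonsingular Jacobian, our rule attains the asymptotic factor $e^{-c\min(g,1)}$. The constant $c$ depends only on the number of blocks coupled to any one block and on the range of the projection parameters, which are kept fixed. With unrelaxed projections and fixed $m\ge2$, the asymptotic number of sweeps per digit falls from $O(\kappa)$ to $O(\kappa^{m/(m+2)})$, where $1-1/\kappa$ is the norm of the linearized sweep. For $m\ge3$, no choice of $\xi$ gives a smaller exponent.

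## 1. Introduction

Consider a large system of nonlinear equations
$$F(x)=0,\qquad F:D\subset\mathbb R^n\to\mathbb R^n,$$
whose components are grouped into $m$ blocks. A sweep of the nonlinear Kaczmarz method projects the current point onto the linearization of each block in turn. Martínez [15], extending a linear scheme of De Pierro, followed each sweep by a line search along the displacement it produces. For subspaces this search is known as Gearhart–Koshy acceleration [3,8,22].

Let $T$ be the linearized sweep at a root, $\alpha=\|T\|$ and $\kappa=1/(1-\alpha)$. The theorem in [15] gives local convergence with factor $\alpha$ when the line search is relaxed by arbitrary parameters $\xi^k\in[0,2]$. This is also the factor of the unaccelerated method. Yet in one of the experiments of [15], accelerating at every tenth iteration was better than accelerating always or never. The choice of the parameters was left open. We ask how much the choice of $\xi^k$ can gain.

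Krylov methods provide the benchmark. They have been applied to the nonsymmetric sweep in [9,10,19], with storage that grows at each iteration. Let $W$ be the numerical range of $A=I-T$, and let $g$ be the value at $0$ of the Green function of $\mathbb C\setminus W$ with pole at infinity. There are polynomials $p$ of degree $k$ with $p(0)=1$ and $\|p(A)\|=O(e^{-kg})$ [4]. By the Bernstein–Walsh inequality, all such polynomials satisfy $\max_W|p|\ge e^{-kg}$.

The known low-storage alternatives rely on symmetry or on spectral estimates. A symmetrized sweep can be accelerated to order $\sqrt\kappa$ by conjugate gradients [5], and Chebyshev polynomials are available for two sets [25]. For symmetric matrices with known spectral bounds, step lengths alone suffice [24]; see [1] for recent developments. For nonsymmetric matrices, optimal Richardson parameters are in general complex [17], and hybrid methods obtain them from a preliminary Krylov phase [16].

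We show that the choice of $\xi^k\in[0,1]$ alone gives the asymptotic factor $e^{-c\min(g,1)}$ near a nonsingular root. The constant depends on the coupling between blocks and on the range of the projection parameters, but not on $n$ or $\kappa$. The rule does not know $W$, and the error decreases at every iteration. The same proof applies to the damped minimal residual iteration, GMRES(1), for matrices whose numerical range lies in a sector of half-angle less than $\pi/2$. To our knowledge, no such guarantee was known for a one-step method.

The main point is that, on a convex set contained in such a sector and symmetric about the real axis, polynomials with positive real zeros are within a constant factor in degree of arbitrary polynomials. Our construction starts from the classical canonical products with zeros $j^{1/\gamma}$ [13] and lets the exponent vary with the scale. The recursive ordering of the steps is in the spirit of Lebedev and Finogenov [12]. That products of projections have numerical range in a Stolz region is known [2,7], and the possible numerical ranges were determined in [21].

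Section 2 describes the rule and Section 3 proves the convergence theorem. Section 4 gives the lower bound, and Section 5 discusses the scope of the results.

### Notation

- $\|\cdot\|$ is the Euclidean norm and $B(x,\epsilon)$ is an open ball.
- The numerical range of $A$ is $\{\langle Ay,y\rangle:y\in\mathbb C^n,\ \|y\|=1\}$.
- $\gamma(\varphi)=\pi/(2(\pi-\varphi))$ for $0\le\varphi<\pi/2$, so that $1/2\le\gamma(\varphi)<1$.
- Except in Section 4, $c$ and $C$ are positive constants that depend only on the number $\Gamma$ defined below and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2. The proposed method

### General hypotheses

We assume that $F$ is continuously differentiable near $x^*$, that $F(x^*)=0$, and that the Jacobian $J(x^*)$ is nonsingular. The blocks $F_1,\dots,F_m$ cover all the equations, no equation is repeated within a block, and $J_i$ is the Jacobian of $F_i$. We fix $0<\delta\le1$ and $w_1,\dots,w_m\in[\delta,2-\delta]$.

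Let $\chi$ be such that, for each $i$, at most $\chi$ indices $j\ne i$ have $J_i(x^*)J_j(x^*)^T\ne0$. One may always take $\chi=m-1$. For a sparse system one may count the blocks that share an unknown with a given block. Put
$$\Gamma=(\chi+1)/\delta,\qquad \theta_0=\arccos\frac1{2\Gamma}.$$

### Basic definitions

The sweep from $x_0=x$ is
$$u_i=-w_i\big[J_i(x_{i-1})J_i(x_{i-1})^T\big]^{-1}F_i(x_{i-1}),\qquad x_i=x_{i-1}+J_i(x_{i-1})^Tu_i .$$
As in [15], set
$$d(x)=x_m-x,\qquad \lambda(x)=-\sum_{i=1}^m\langle F_i(x),u_i\rangle\big/\|d(x)\|^2 .$$
The relaxed accelerated iteration is
$$x^{k+1}=x^k+t^k\,d(x^k),\qquad t^k=1+\xi^k\big(\lambda(x^k)-1\big).\tag{1}$$
Every step with $1\le t^k\le\max(1,\lambda(x^k))$ corresponds to some $\xi^k\in[0,1]$. We use only such steps.

A *list* is a finite sequence $(t_1,\dots,t_N)$ of numbers $\ge1$ with $t_1=1$. A *catalogue* is an infinite sequence of lists of nondecreasing length. Given a catalogue, we proceed as follows, stopping if a root is reached.

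**Step 0.** Select the first list. Compute $d(x)$ and $\lambda(x)$.

**Step 1.** (A run begins.) Set $\rho=\|d(x)\|$ and $j=1$.

**Step 2.** Replace $x$ by $x+t_jd(x)$. Compute $d(x)$ and $\lambda(x)$ at the new point.

**Step 3.** If the list has an entry $t_{j+1}$ and $t_{j+1}\le\max(1,\lambda(x))$, increase $j$ by one and go to Step 2.

**Step 4.** (The run ends.) If $\|d(x)\|\le\rho/2$, the run is a *success* and the list is kept. Otherwise select the next list. Go to Step 1.

In Section 3 we construct three catalogues $\mathcal C_0,\mathcal C_1,\mathcal C_2$, which depend only on $\Gamma$. The **proposed method** performs, for $i=0,1,2,\dots$, exactly $2^i$ iterations of this procedure with the catalogue $\mathcal C_{i\bmod3}$. Each of these *periods* begins at Step 0 from the current point. An iteration costs one sweep, and no iterate is ever discarded.

## 3. A local convergence theorem

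We first study the linearized sweep, then construct the lists, and finally analyse the rule.

Let $P_i$ be the orthogonal projector onto the row space of $J_i(x^*)$, and put
$$T=(I-w_mP_m)\cdots(I-w_1P_1),\qquad A=I-T .$$
Define $\alpha,\kappa,W,g$ as in Section 1, with $g=\infty$ if $W$ is a point, and put $G=\min(g,1)$. Let $W_0\subset W$ be the numerical range of the restriction of $A$ to the range of $T$.

**Lemma 1.** (i) *We have $\alpha<1$, the set $W$ contains a point of modulus at least $1/(2\Gamma)$, and*
$$|\langle Ay,y\rangle|\le\Gamma\big(\|y\|^2-\|Ty\|^2\big),\qquad y\in\mathbb C^n.\tag2$$
(ii) *On $W$ we have $\tan|\arg z|\le\chi\max_i w_i/(2-w_i)$.*

(iii) *If $m\ge2$ and all $w_i=1$, then $|\arg z|\le\pi/2-\pi/m$ on $W_0$.*

**Proof.** Put $y_0=y$, $v_i=w_iP_iy_{i-1}$ and $y_i=y_{i-1}-v_i$. Then
$$\|y\|^2-\|Ty\|^2=2\operatorname{Re}\langle Ay,y\rangle-\|Ay\|^2=\sum_i\frac{2-w_i}{w_i}\|v_i\|^2,$$
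$$\langle Ay,y\rangle=\sum_i\frac{\|v_i\|^2}{w_i}+\sum_{j<i}\langle v_i,v_j\rangle .$$
The last sum has modulus at most $(\chi/2)\sum\|v_i\|^2$. This gives (2) and (ii). If all the $v_i$ vanish, then $J(x^*)y=0$; hence $\alpha<1$. A unit vector in the range of $P_1$ satisfies $2\operatorname{Re}\langle Ay,y\rangle\ge w_1(2-w_1)\ge\delta\ge1/\Gamma$.

For (iii), let $y$ be in the range of $T$. Then $P_my=0$, so $\langle Ay,y\rangle=\langle y_0-y_{m-1},y_0\rangle$. Also $\langle y_i-y_{i-1},y_i\rangle=0$ for $1\le i<m$. Adding these identities gives $\langle Ay,y\rangle=\langle(I-U)Y,Y\rangle$, where $Y=(y_0,\dots,y_{m-1})$ and $U$ is the cyclic shift. This is a nonnegative combination of the numbers $1-\omega$ with $\omega^m=1$, all of which lie in the stated sector. ∎

By (2), $W$ is contained in
$$S=\{z\ne0:\ |z|\le\Gamma(1-|1-z|^2)\}.$$
On $S$ we have $|z|\le2$, $|\arg z|\le\theta_0$ and $|1-z|\le e^{-|z|/(2\Gamma)}$. Moreover, $\operatorname{dist}(0,W)\ge1/\kappa$ and $\|A^{-1}\|\le\kappa$.

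Write $e=x-x^*$ and $\bar\lambda(e)=\langle Ae,e\rangle/\|Ae\|^2$. The next lemma is essentially contained in [15].

**Lemma 2.** *As $e\to0$,*
$$d(x)=-Ae+o(\|e\|),\qquad\lambda(x)=\bar\lambda(e)+o(1),$$
*and $\|e+td(x)\|\le(\alpha+o(1))\|e\|$ uniformly for $1\le t\le\max(1,\lambda(x))$. For affine $F$ the error terms vanish.*

**Proof.** By induction on $i$, the vectors $x_i$ and $u_i$ differ by $o(\|e\|)$ from those of the linearized system. For that system the numerator of $\lambda$ is $-\langle e,\sum J_i(x^*)^Tu_i\rangle=\langle Ae,e\rangle$. Since $\|Ae\|\ge\|e\|/\kappa$, the two expansions follow. The function $t\mapsto\|e-tAe\|$ is convex, is at most $\alpha\|e\|$ at $t=1$, and is minimal at $\bar\lambda(e)\le\kappa$. This gives the last assertion. ∎

Consequently, in a small ball about $x^*$ the error never increases under our steps, and
$$\|e\|/(2\kappa)\le\|d(x)\|\le3\|e\|.\tag3$$

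**Lemma 3.** *For real $e\ne0$, $\ \|Ae\|\le16\Gamma^2\,\bar\lambda(e)\,\|A^2e\|$.*

**Proof.** The form $q(y)=\operatorname{Re}\langle Ay,y\rangle$ is positive definite, and $|\langle Ay,y\rangle|\le2\Gamma q(y)$ by (2). Polarization gives $|\langle Ay,y'\rangle|\le4\Gamma\sqrt{q(y)q(y')}$. With $y=e$ and $y'=Ae$ we get
$$\|Ae\|^4\le16\Gamma^2\cdot\bar\lambda(e)\|Ae\|^2\cdot\|A^2e\|\,\|Ae\|.\qquad∎$$

### Some auxiliary functions

A *profile* is a nonincreasing function $\theta:(0,\infty)\to[0,\theta_0]$. For a profile $\theta$ and an integer $L\ge1$, define
$$Z_\theta=\{z\in S:|\arg z|\le\theta(|z|)\},\qquad I(\theta,L)=\int_{e^{-L}}^1\gamma(\theta(r))\,\frac{dr}r\in[L/2,L].$$

For $r>0$ and $0\le\varphi\le\theta_0$, put
$$f(t)=f_{r,\varphi}(t)=\log\big|1-re^{i\varphi}/t\big|,\qquad t_*=\frac r{2\cos\varphi}\in[r/2,\Gamma r].$$
From $e^{2f(t)}=1-(2r\cos\varphi/t)(1-t_*/t)$ we read off the following facts.

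- $f$ increases with $\varphi$.
- $f$ is positive for $t<t_*$ and negative for $t>t_*$.
- For $\varphi>0$, $f$ decreases in $t$ to its minimum $\log\sin\varphi$ and then increases to $0$.
- We have
$$f(t)\le-\frac r{4\Gamma t}\qquad\text{for }t\ge2t_*.\tag4$$

We also use the classical integral [13]
$$\int_0^\infty f_{r,\varphi}(t)\,t^{b}\,\frac{dt}t=\frac{\pi r^b\cos(b(\pi-\varphi))}{b\sin\pi b},\qquad0<b<1.\tag5$$
It vanishes for $b=\gamma(\varphi)$. The next lemma replaces the power $t^b$ by a density adapted to a varying angle.

**Lemma 4.** *Let $\sigma=1-\gamma(\theta_0)$. For every profile $\theta$ there is a positive continuous function $\psi$ on $(0,\infty)$ such that, with $\Psi(t)=\int_0^t\psi(s)\,ds/s$:*

(a) *$(t/s)^{1/2}\le\psi(t)/\psi(s)\le C(t/s)^{1-\sigma}$ for $t\ge s$;*

(b) *$\Psi\asymp\psi$, $\ \Psi(1)=1$, and $\Psi(e^{-L})\asymp e^{-I(\theta,L)}$ for all $L$;*

(c) *$\int_0^\infty f_{r,\varphi}\,d\Psi\le C\psi(r)\,(\varphi-\theta(r))$ for $r>0$ and $\theta(r)\le\varphi\le\theta_0$.*

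**Proof.** The function $b(r)=\gamma(\theta(r))$ is nonincreasing, with values in $[1/2,1-\sigma]$. Define
$$\beta(s)=\int_1^\infty\Big[b\Big(\frac s{2\Gamma}\Big)-b(2sv)\Big]v^{-\sigma-1}dv\ \ge0 .$$
For $a\ge1$ we have $\int_0^\infty[b(s)-b(as)]\,ds/s=(b(0+)-b(\infty))\log a$. Hence $\int_0^\infty\beta(s)\,ds/s\le C$. Put
$$\psi(t)=\psi(1)\exp\int_1^t\big[b(s/\Gamma)+B\beta(s)\big]\frac{ds}s ,$$
where $B=B(\Gamma)$ is chosen below and $\psi(1)$ is determined by $\Psi(1)=1$. Then (a) holds, and (a) implies $\Psi\asymp\psi$. Replacing $b(s/\Gamma)$ by $b(s)$ changes the integral by at most $\log\Gamma$, which gives the rest of (b).

To prove (c), first take $\varphi=\theta(r)$ and write $b_r=b(r)$. We have
$$\psi(t)=\psi(t_*)(t/t_*)^{b_r}e^{h(t)},\qquad h(t)=\int_{t_*}^tD(s)\frac{ds}s,$$
where $D(s)=b(s/\Gamma)-b_r+B\beta(s)$. Since $D\ge0$ on $(0,\Gamma r]$, we have $h\le0$ on $(0,t_*]$, where $f\ge0$. On $(t_*,\infty)$ we use $f\le0$ and $e^h-1\ge h$. By (5) and Fubini's theorem,
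$$\frac1{\psi(t_*)}\int_0^\infty f\,d\Psi=\int_0^\infty f(t)\Big(\frac t{t_*}\Big)^{b_r}\big(e^{h(t)}-1\big)\frac{dt}t\le-\int_{t_*}^\infty D(s)H(s)\frac{ds}s,\tag6$$
where $H(s)=\int_s^\infty|f(t)|(t/t_*)^{b_r}dt/t$.

For $t>t_*$ we have $|f(t)|\le-\log|1-r/t|$, so $H(s)\le C(r/s)^\sigma$ for $s\ge t_*$. By (4), $H\ge c$ on $[t_*,2t_*]$. Let
$$\Delta=\int_1^\infty[b_r-b(rv)]\,v^{-\sigma-1}dv .$$
The term $b(s/\Gamma)-b_r$ can be negative only for $s=\Gamma rv$ with $v>1$. Its contribution to $\int DH\,ds/s$ is therefore at least $-C\Delta$. On $[t_*,2t_*]\subset[r/2,2\Gamma r]$ we have $\beta\ge\Delta$, so the term $B\beta$ contributes at least $cB\Delta$. These two constants do not depend on $B$. For $B$ large, (6) is thus nonpositive, which proves (c) for $\varphi=\theta(r)$.

Finally,
$$\int_0^\infty\partial_\varphi f\,d\Psi=\int_0^\infty\frac{r\sin\varphi}{|t-re^{i\varphi}|^2}\,\psi(t)\,dt\le C\psi(r).$$
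Indeed, the kernel has integral at most $\pi$ and is at most $4r/t^2$ for $t\ge2r$, so (a) applies. Integration in $\varphi$ completes the proof. ∎

Let $Q$ be the inverse function of $\Psi$. For an integer $N\ge1$ and $1/N\le u\le1$, define
$$p_{N,u}(z)=(1-z)^{C_1N}\prod_{j\ge1,\ u+j/N\le1}\Big(1-\frac z{Q(u+j/N)}\Big).$$

**Lemma 5.** *The positive integer $C_1=C_1(\Gamma)$ can be chosen so that*
$$|p_{N,u}(z)|\le C\,Nu\,\Big(1+\frac{|z|}{Q(u)}\Big)^{1-cNu},\qquad z\in Z_\theta .$$

**Proof.** Put $r=|z|$, $a=Q(u)$ and $a_j=Q(u+j/N)$. Let $J\ge0$ be the last index with $u+J/N\le1$. Take $f=f_{r,\varphi}$ with
$$\varphi=\max\Big\{\theta(r),\ \min\Big(\theta_0,\frac1{N\psi(r)}\Big)\Big\}.$$
Then $\log|1-z/a_j|\le f(a_j)$. Lemma 4 gives
$$\int_0^\infty f\,d\Psi\le\frac CN,\qquad\frac1{\sin\varphi}\le C\max(1,N\psi(r))\le CNu\Big(1+\frac ra\Big).\tag7$$

The number $f(a_j)$ exceeds $N\int_{a_{j-1}}^{a_j}f\,d\Psi$ by at most the positive variation of $f$ on $[a_{j-1},a_j]$. The total positive variation of $f$ is $\log(1/\sin\varphi)$. Also $u+J/N\ge1/2$, so $a_J\ge c$. Since $r\le2$, Lemma 4(a) gives
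$$-\int_{a_J}^\infty f\,d\Psi\le\int_c^\infty\log^+\frac1{|1-r/t|}\,d\Psi(t)\le Cr .$$
Therefore
$$\sum_{j=1}^Jf(a_j)\le N\int_a^\infty f\,d\Psi+CNr+\log\frac1{\sin\varphi}.\tag8$$

We claim that
$$\int_a^\infty f\,d\Psi\le\frac CN-c\,u\log\Big(1+\frac ra\Big).\tag9$$
If $a>t_*$, then $f<0$ on $(a,\infty)$. Using (4) on $[2a,4a]$ bounds the integral by $-cur/a$, which gives (9).

If $a\le t_*$, then $f\ge0$ on $(0,a)$ and $\Gamma r\ge a$. For $t\le a/(3\Gamma)$ we have $f(t)\ge\log(3\Gamma r/a-1)\ge\log(1+r/a)$. As $\Psi(a/(3\Gamma))\ge cu$, it follows that $\int_0^af\,d\Psi\ge cu\log(1+r/a)$. Now (9) follows from (7).

For $C_1$ large, the factor $|1-z|^{C_1N}\le e^{-C_1Nr/(2\Gamma)}$ absorbs the term $CNr$ in (8). The lemma follows from (7), (8) and (9). ∎

Fix $\eta=1/(320\,\Gamma^2)$. For a list $(t_1,\dots,t_N)$, write $p_j(z)=\prod_{i=2}^j(1-t_iz)$. The first factor is omitted on purpose.

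**Lemma 6.** *For every profile $\theta$ and every $L\ge1$ there is a list $\mathcal L(\theta,L)$, of length $N\asymp e^{I(\theta,L)}$, such that for $z\in Z_\theta$:*

(a) *$t_{j+1}|z\,p_j(z)|\le\eta$ whenever $t_{j+1}>1$;*

(b) *$|p_N(z)|\le\eta$ if $|z|\ge e^{-L}$.*

**Proof.** By Lemma 5 there is a power of two $M=M(\Gamma)\ge2$ with the following property. If $M-1\le Ku\le2M$, $z\in Z_\theta$ and $y=|z|/Q(u)\ge\eta$, then
$$(1+y)\,|p_{K,u}(z)|\le\eta.\tag{10}$$
If instead $y<\eta$, every factor of $p_{K,u}(z)$ has modulus at most $1$, because $\eta\le1/\Gamma=2\cos\theta_0$. In both cases,
$$|p_{K,u}(z)|\le1,\qquad\frac{|z|}{Q(u)}\,|p_{K,u}(z)|\le\eta.\tag{11}$$

For $K=M,2M,4M,\dots$ and $0<s\le1$, define sequences $\mathcal S(K,s)$ recursively. The sequence $\mathcal S(M,s)$ consists of $C_1M$ ones. For $K>M$, the sequence $\mathcal S(K,s)$ consists of $\mathcal S(K/2,s/2)$, then $\mathcal S(K/2,(1+s)/2)$, and then the *closing entries*
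$$1\big/Q\big((i+s)/K\big),\qquad i=2M-1,\,2M-2,\,\dots,\,M .$$

By induction, $\mathcal S(K,s)$ is a rearrangement of $C_1K$ ones and the numbers $1/Q((i+s)/K)\ge1$ with $M\le i<K$. The product of $1-tz$ over its entries is thus $p_{K,u}(z)$ with $u=(M-1+s)/K$. The product over those of its entries that precede the closing entry with index $i$ is $p_{K,u}(z)$ with $u=(i+s)/K$, and that closing entry equals $1/Q(u)$.

Let $K\ge M$ be the least power of two with $M/K\le\Psi(e^{-L})$. Let $\mathcal L(\theta,L)$ consist of a $1$ followed by $\mathcal S(K,1)$. Lemma 4(b) gives its length. Since $Q(M/K)\le e^{-L}$, (b) follows from (10).

Every entry greater than $1$ is a closing entry of some sequence in the recursion. Apart from $t_1$, whatever precedes that sequence in the list is a concatenation of complete sequences $\mathcal S$. Hence (a) follows from (11). ∎

We say that $\mathcal L(\theta,L)$ *suits* the system if $W_0\subset Z_\theta\cap\{|z|\ge e^{-L}\}$.

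**Lemma 7.** *If a list suits the system, every run with that list that begins close enough to $x^*$ is a success. For affine $F$ the run may begin anywhere.*

**Proof.** The Crouzeix–Palencia theorem [6] states that, for a matrix $X$ and a polynomial $p$, the norm $\|p(X)\|$ is at most $1+\sqrt2<5/2$ times the maximum of $|p|$ on the numerical range of $X$. We apply it to the restriction of $A$ to the range of $T$.

Let $e_j$ be the error after $j$ steps of the run. The list is fixed and finite, so Lemma 2 gives
$$e_j=p_j(A)Te_0+o(\|e_0\|),\qquad\rho=(1+o(1))\|Ae_0\|.$$
The vector $ATe_0=TAe_0$ lies in the range of $T$ and has norm at most $\|Ae_0\|$.

If the run exhausts the list, Lemma 6(b) gives $\|Ae_N\|\le(\tfrac52\eta+o(1))\|Ae_0\|$.

Otherwise the run ends after $j$ steps with $t_{j+1}>\max(1,\lambda)$. Then $\bar\lambda(e_j)\le2t_{j+1}$ by Lemma 2. Lemmas 3 and 6(a) give
$$\|Ae_j\|\le32\Gamma^2t_{j+1}\|A^2e_j\|\le(80\Gamma^2\eta+o(1))\|Ae_0\|=(\tfrac14+o(1))\|Ae_0\|.$$

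In both cases the final value of $\|d\|$ is at most $(\frac14+o(1))\rho$. ∎

Thus, for a suitable list, a step that the line search refuses is itself evidence of progress. We next compare the length of such a list with the Krylov rate. Let
$$\mu=\operatorname{dist}(0,W),\qquad L_W=\max(1,\lceil\log(1/\mu)\rceil),$$
and let $\theta_W(r)=\max\{\arg z:z\in W,\ |z|\ge r\}$, with value $0$ when this set is empty. Then $\theta_W$ is a profile and $W\subset Z_{\theta_W}$.

**Lemma 8.** $e^{I(\theta_W,L_W)}\le C/G$.

**Proof.** Put $r_1=1/(8\Gamma^2)$. If $\mu\ge r_1$, then $L_W\le C$ and there is nothing to prove. Assume $\mu<r_1$.

The set $W$ is convex and symmetric about the real axis. By Lemma 1(i) it contains $[\mu,2r_1]$, so its Green function is at most $C$ on $|z|=3$. By the maximum principle, $g\le C\omega$, where $\omega$ is the harmonic measure at $0$ of that circle in the domain $\{|z|<3\}\setminus W$.

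Let $\Theta(r)$ be the angular measure of the part of the circle $|z|=r$ outside $W$. Every circle with $\mu\le r\le r_1$ meets $W$. The Carleman–Tsuji estimate [23, Theorem III.67] therefore gives, with an absolute constant,
$$\omega\le C\exp\Big(-\pi\int_\mu^{r_1}\frac{dr}{r\,\Theta(r)}\Big).$$

For $\mu<r\le r_1$, choose $z\in W$ with $|z|\ge2\Gamma r$ and $\arg z=\theta_W(2\Gamma r)$. Then $\operatorname{Re}z\ge r$. If $\zeta=re^{i\varphi}$ and $|\varphi|\le\arg z-2\mu/r$, we have
$$|\arg(\zeta-\mu)|\le|\varphi|+\arcsin(\mu/r)\le\arg z\le\arg(z-\mu),\qquad\operatorname{Re}\zeta\le\operatorname{Re}z .$$
So $\zeta$ lies in the triangle with vertices $\mu,z,\bar z$, which is contained in $W$. It follows that
$$\Theta(r)\le2\big(\pi-\theta_W(2\Gamma r)\big)+\frac{4\mu}r,\qquad\frac\pi{\Theta(r)}\ge\gamma\big(\theta_W(2\Gamma r)\big)-\frac{C\mu}r .$$
Hence $\pi\int_\mu^{r_1}dr/(r\Theta(r))\ge I(\theta_W,L_W)-C$, and the lemma follows. ∎

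### The catalogues

An $(L,n_1,n_2)$-*staircase* is a right-continuous profile whose values are multiples of $\theta_0/n_2$ and whose jumps occur only at the points $e^{-iL/n_1}$, $0<i<n_1$. There are $\binom{n_1+n_2}{n_1}$ of them. Each catalogue consists of the lists $\mathcal L(\theta,L)$, for all $L\ge1$ and all $(L,n_1,n_2)$-staircases $\theta$, arranged by length. The parameters are:

| Catalogue | $n_1$ | $n_2$ |
|---|---|---|
| $\mathcal C_0$ | $L$ | $L$ |
| $\mathcal C_1$ | $\lceil\sqrt L\rceil$ | $\lceil\sqrt L\rceil$ |
| $\mathcal C_2$ | $1$ | $L$ |

A list with parameter $L$ has length between $ce^{L/2}$ and $Ce^L$. So the arrangement by length is possible, and all the lists that precede it have parameter at most $2L+C$.

**Lemma 9.** *Suppose that the $\nu$-th list of one of the catalogues suits the system and has length $N$. If $x^0$ is close enough to $x^*$, the proposed method satisfies*
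$$\|x^k-x^*\|\le(12\kappa)^\nu\,2^{-k/(16N)}\,\|x^0-x^*\|,\qquad k\ge0 .$$

**Proof.** Consider a period of $k'$ iterations that uses this catalogue, and let $R\ge1$ be the factor by which it reduces the error. By Lemma 7, only the first $\nu$ lists are used.

Let $s_\ell$ be the number of successful runs with the $\ell$-th list. These runs are consecutive, so by (3) together they multiply the error by at most $6\kappa\,2^{-s_\ell}$. Since the error never increases,
$$\sum_\ell\max\big(0,\,s_\ell-\log_2(6\kappa)\big)\le\log_2R .$$
Each list has at most one other run, which is failed or unfinished. Hence
$$k'\le N\sum_{\ell\le\nu}(s_\ell+1)\le N\big(\nu\log_2(12\kappa)+\log_2R\big).$$
For $k\ge7$, the first $k$ iterations contain a complete period of length $k'\ge k/16$ for each catalogue, and the assertion follows. For $k<7$ it is trivial. ∎

We can now prove the main result.

**Theorem 1.** *Assume the hypotheses of Section 2, and put $\Lambda=1+\log\kappa$. There is $\epsilon>0$ such that, for $x^0\in B(x^*,\epsilon)$, the proposed method is well defined, has the form (1) with $\xi^k\in[0,1]$, and decreases $\|x^k-x^*\|$ at every iteration. Moreover, with $c$ and $C$ depending only on $\Gamma$, and for $0<\tau<1$:*

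(i) $\displaystyle\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le e^{-cG}$.

(ii) *$\|x^k-x^*\|\le\tau\|x^0-x^*\|$ for all $k\ge e^{C\sqrt\Lambda}\,G^{-1}\,\big(1+\log(1/\tau)\big)$.*

(iii) *If $|\arg z|\le\varphi<\pi/2$ on $W_0$, the same inequality holds for all*
$$k\ge C\kappa^{\gamma(\varphi)}\big(\Lambda^3+\log(1/\tau)\big).$$

*For affine $F$, these statements hold for every $x^0$.*

**Proof.** The first assertions follow from Lemma 2.

Take $L=L_W$, which is at most $\Lambda$. The points $e^{-iL/n_1}$, $0<i<n_1$, divide $[e^{-L},\infty)$ into $n_1$ intervals. On each interval, take the value of $\theta_W$ at the left endpoint and round it up to a multiple of $\theta_0/n_2$. This defines a staircase $\theta$ such that $\mathcal L(\theta,L)$ suits the system. Since $\theta_W$ is monotone and $\gamma$ is Lipschitz,
$$I(\theta,L)\le I(\theta_W,L)+CL\Big(\frac1{n_1}+\frac1{n_2}\Big).$$

By Lemmas 6 and 8, $\mathcal C_0$ contains a suitable list of length $N\le C/G$. Lemma 9 gives (i).

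In $\mathcal C_1$ there is a suitable list with $N\le e^{C\sqrt L}/G$, in a position
$$\nu\le(2L+C)\,4^{\lceil\sqrt{2L+C}\rceil}\le e^{C\sqrt L}.$$
Lemma 9 gives (ii).

For (iii) it suffices to treat the least possible $\varphi$, which is at most $\theta_0$. Take $L=\max(1,\lceil\log\kappa\rceil)$, and let $\theta$ be the constant $\varphi$ rounded up to a multiple of $\theta_0/L$. The list $\mathcal L(\theta,L)$ suits the system and belongs to $\mathcal C_2$. It has $N\le C\kappa^{\gamma(\varphi)}$ and $\nu\le C\Lambda^2$. Lemma 9 gives (iii). ∎

Combining (iii) with Lemma 1 gives exponents that can be read off the structure of the system.

**Corollary 1.** *Under the hypotheses of Theorem 1,*
$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\exp(-c\,\kappa^{-\gamma_*}),\qquad\gamma_*=\gamma\Big(\arctan\Big(\chi\max_i\frac{w_i}{2-w_i}\Big)\Big)<1 .$$
*If $m\ge2$ and all $w_i=1$, one may also take $\gamma_*=m/(m+2)$.*

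In particular, for sparse systems with bounded $\chi$ and fixed $\delta$, the exponent stays below $1$ uniformly in $n$. This holds for every ordering, even when each block is a single equation.

The proof uses the projections only through Lemma 1(i) and Lemma 2, so it also applies to other linear iterations.

**Corollary 2.** *Let $X$ be a real matrix with $1/2\le\|X\|\le1$ whose numerical range lies in $\{z\ne0:|\arg z|\le\varphi\}$, where $\varphi<\pi/2$. Let $g$ be the value at $0$ of the Green function of the complement of that numerical range. There is a rule, depending only on $\varphi$, for damping the steps of the minimal residual iteration for $Xx=b$ so that the residual norms decrease, with asymptotic factor at most $e^{-c(\varphi)\min(g,1)}$.*

**Proof.** Put $a=\frac14\cos^2\varphi$, $A=aX$ and $T=I-A$. Polarization, as in Lemma 3, gives $\|Xy\|^2\le4\sec^2\varphi\operatorname{Re}\langle Xy,y\rangle$. Thus $\|Ay\|^2\le\operatorname{Re}\langle Ay,y\rangle$, and
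$$\|y\|^2-\|Ty\|^2\ge\operatorname{Re}\langle Ay,y\rangle\ge\cos\varphi\,|\langle Ay,y\rangle|.$$
The numerical radius of $A$ is at least $\|A\|/2\ge a/4$. So Lemma 1(i) holds with $\Gamma=8\sec^2\varphi$.

The step $x\mapsto x+ta(b-Xx)$ maps the residual $e=b-Xx$ to $e-tAe$. The minimal residual step is $t=\bar\lambda(e)\ge1$. Apply the proposed method to the residuals, with $d=-Ae$ and $\lambda=\bar\lambda(e)$. ∎

## 4. A lower bound

We now show that the exponent $m/(m+2)$ cannot be improved, even by a rule that knows the whole system. The example is a direct sum of equiangular systems, a family familiar from the study of cyclic coordinate descent [20]. In this section constants depend only on $m$.

**Theorem 2.** *Let $m\ge3$ and let all $w_i=1$. There are nonsingular linear systems with $m$ blocks and arbitrarily large $\kappa$ with the following property. For every $x^0$ outside a finite union of proper affine subspaces, and every sequence $\xi^k\in[0,2]$, the iteration (1) satisfies*
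$$\liminf_{k\to\infty}\|x^k-x^*\|^{1/k}\ge\exp\big(-C\kappa^{-m/(m+2)}\big).$$

**Proof.** For $0<s<1$, let $X_s$ be an $m\times m$ matrix with unit rows whose pairwise inner products equal $1-s$. Its least singular value is $\sqrt s$. Let $T_s$ be the corresponding sweep.

If $y=X_s^Tu$, the $i$-th projection replaces $u_i$ by $-(1-s)\sum_{j\ne i}u_j$. Suppose that
$$\zeta^{m-1}+(1-s)(1+\zeta+\dots+\zeta^{m-2})=0 .$$
Starting from $u_j=\zeta^j$, the $i$-th projection then replaces $\zeta^i$ by $\zeta^{i+m}$. Hence $\zeta^m$ is an eigenvalue of $T_s$.

For $s=0$ the equation has the simple root $e^{-2\pi i/m}$, which continues analytically to small $s$. Multiplying the equation by $\zeta-1$ shows that $I-T_s$ has the eigenvalue
$$z(s)=1-\zeta^m=s(1-\zeta^{m-1})=sv\,(1+O(s)),\qquad v=1-e^{2\pi i/m}.$$
Here $|\arg v|=\pi/2-\pi/m\ge\pi/6$, so $|1-tsv|\ge\frac12\max(1,ts|v|)$ for all $t>0$. For a small fixed $s_1$ and all $t>0$, it follows that
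$$\big|\log|1-tz(s)|-\log|1-tsv|\big|\le Cs\qquad(s\le s_1),$$
$$|1-tsv|\le4(s/s_1)\,|1-ts_1v|\qquad(s\ge s_1).$$

Put $b=m/(m+2)=\gamma(|\arg v|)$. By (5), $\int_0^\infty\log|1-tsv|\,s^{-b-1}ds=0$. The integrand is first negative and then positive, so its integral over $(s_0,\infty)$ is nonnegative for every $s_0>0$. For $s_0<s_1$, the two estimates above now give
$$\int_{s_0}^\infty\log\big|1-t\,z(\min(s,s_1))\big|\,s^{-b-1}ds\ge-C\qquad(t>0).$$

The measure $s^{-b-1}ds$ on $(s_0,\infty)$ has mass $s_0^{-b}/b$. The functions $s\mapsto\log|1-tz(s)|$, $t>0$, are equicontinuous on $[s_0,s_1]$, because their derivatives are bounded by $|z'(s)|/|\operatorname{Im}z(s)|$. We can therefore find a finite set $E\subset[s_0,s_1]$ containing $s_0$, and weights $\pi_s\ge0$ of sum one, such that
$$\sum_{s\in E}\pi_s\log|1-tz(s)|\ge-Cs_0^b\qquad\text{for all }t>0.\tag{12}$$

Take the direct sum of the matrices $X_s$, $s\in E$, and let the $i$-th block consist of their $i$-th rows. The eigenvalue $1-z(s_0)$ shows that $1-\alpha\le Cs_0$. In the notation of Lemma 1, $\|P_iy\|\le\sum_{j\le i}\|v_j\|$. Hence
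$$s_0\|y\|^2\le\sum_i\|P_iy\|^2\le m^2\big(\|y\|^2-\|Ty\|^2\big).$$
Thus $\kappa\asymp1/s_0$.

Let $\ell_s$ be a nonzero complex linear functional with $\ell_sA=z(s)\ell_s$. Assume that $\ell_s(x^0-x^*)\ne0$ for all $s\in E$. Since $\bar\lambda>1/2$, every step $t^k$ in (1) is positive, and it multiplies $\ell_s(x^k-x^*)$ by $1-t^kz(s)$. By (12), the quantity
$$\prod_{s\in E}|\ell_s(x^k-x^*)|^{\pi_s}$$
is multiplied by at least $\exp(-Cs_0^b)$ at each iteration. It is also bounded by a fixed multiple of $\|x^k-x^*\|$. The theorem follows. ∎

## 5. Conclusions

The relaxation parameter of [15] can change the order of the method's dependence on $\kappa$. For bounded $\Gamma$, it gives a one-step, error-decreasing iteration the numerical-range rate $\min(g,1)$ of Krylov methods, up to a constant factor. For $m\ge3$ unrelaxed projections, Corollary 1 and Theorem 2 determine the best worst-case exponent exactly. Most entries of our lists equal $1$, so at most iterations the acceleration is skipped altogether. This agrees with the direction suggested by the experiment in [15].

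The results have the following limits.

- The comparison is with the numerical-range bound. On a particular matrix a Krylov method can do better than that bound.
- For forward sweeps with $m\ge3$, the worst-case exponent exceeds the exponent $1/2$ obtained by symmetrizing the sweep [5]. Corollary 2 concerns matrices for which no such device is given.
- The constant-factor statement (i) is asymptotic. The bound (ii), valid from the first iteration, loses a factor $\kappa^{o(1)}$.
- We count sweeps in exact arithmetic. The constants are not optimized, the radius $\epsilon$ depends on the system, and we report no numerical experiments.

Two questions remain. The first is whether the search through a catalogue can be replaced by direct estimation of the profile, as in adaptive Chebyshev iteration [14], with only a logarithmic loss. The second is whether varying the parameters $w_i$ from sweep to sweep, a freedom that goes beyond Kaczmarz's original scheme [11], can overcome the bound of Theorem 2.
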